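# Concept Projection without Separability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Concept projection edits a diffusion model by replacing the part of a prompt's score that lies along a concept direction. Wang, Gui, Negrea and Veitch proved it correct for a binary concept under two structural hypotheses, causal separability and orthogonality. We show that, with the reverse SDE, it controls the target concept exactly under neither. For every prompt and every finite concept, the output density is the reference density times a factor that does not depend on the requested concept distribution. So the concept has exactly the requested law, and an erased value stays erased under adversarial prompting. We also determine what happens to the rest of the prompt. Separability across noise levels already gives the full conclusion of Wang et al., and we find the necessary and sufficient condition for that conclusion. Orthogonality alone gives the intended joint law of the concept labels. When it holds approximately, we bound the joint law with optimal constants.

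## 1 Introduction

Suppose the prompt "a nurse" yields mostly women, and we want the mix of sexes produced by "a person". Wang et al. [Wan+23a] propose *concept projection*. The difference between the scores of "a woman" and "a man" defines a direction. Along it, we follow the score of "a person", and in all orthogonal directions we follow the score of "a nurse".

Their Theorem 4.4 states that the edited score equals the intended one. It assumes that the concept is binary, that the image splits into independent parts for sex and profession (*causal separability*), and that these parts act in orthogonal directions. Its diffusion version, Theorem A.2, assumes all this at every noise level. Other exactness results for score editing also assume factorization or conditional independence [Bra+25; Ale+26]. Such hypotheses are hard to check, and we cannot expect them to hold for every prompt a user might write.

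Our approach is to study the distribution that the edited sampler produces. This has an exact structure even when the edited field is not a score at all. The table summarizes the results for the continuous-time reverse SDE.

| Hypotheses | Conclusion | Source |
|---|---|---|
| Separable, orthogonal, binary | Intended score | [Wan+23a] |
| None of these | Output density factorizes, and the target concept has exactly the requested law | Theorem 3.1 |
| Separable only | Intended score | Theorem 4.1 |
| Orthogonal only | Intended joint law of the labels | Theorem 4.2 |
| Approximately orthogonal | Sharp bounds on that joint law | Theorem 4.2 |

All rows concern the same procedure, and the last four allow any finite concept. Section 2 sets up the sampler, Section 3 treats the target concept, and Section 4 treats the remaining content.

## 2 A Sampler-Level View

**Anchors** Let $\mathcal Z$ be a concept with $K$ values. Each value $z$ has an *anchor* $\mu_z$, the law on $\mathbb R^m$ of the images for a prompt such as "a woman". A distribution $P$ on $\mathcal Z$ defines the *reference* $\mu[P]=\sum_zP(z)\mu_z$, which plays the role of "a person". This is Definition 4.1 of [Wan+23a], extended to $K$ values.

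Write $p_{t,z}$ and $p_t[P]$ for the densities of these laws after adding $N(0,tI)$ noise. We assume throughout that every image law is sub-Gaussian, meaning $\mathbb Ee^{c|Y|^2}<\infty$ for some $c>0$. Bounded pixel values suffice.

**The Sampler** We use the coordinates of stochastic localization [Mon23], $\tau=1/t$ and $u=y/t$. For a finite measure $\mu$, put
$$L[\mu](\tau,u)=\int e^{u\cdot y'-\tau|y'|^2/2}\,\mu(dy'),\qquad D[\mu]=\nabla_u\log L[\mu].$$
The noised density of $\mu$ at $y$ is $L[\mu](\tau,u)$ times the $N(0,tI)$ density. So $D[\mu]=y+t\,s_t(y)$, where $s_t$ is the noised score. We abbreviate $L_z,D_z$ for the anchors and $L_P,D_P$ for the reference.

**Definition 2.1.** A *drift* $b$ is a progressively measurable functional of a path $U$ such that, on each bounded time interval, $|b_\tau|\le C(1+\max_{r\le\tau}|U_r|)$ for some constant $C$. Its *sampler* $\mathbb S[b]$ is the law of
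$$dU_\tau=b_\tau\,d\tau+dB_\tau,\qquad U_0=0.$$
The *output at noise level* $t$ is $Y_t=tU_{1/t}$.

For $b=D[\mu]$, this is the usual reverse SDE started from infinite noise, and $Y_t$ has the noised law of $\mu$. Drifts also include guided prompts, and an adversary who steers in response to the trajectory.

**Definition 2.2.** Let $\Pi(\tau,u)$ be the orthogonal projection onto $V(\tau,u)=\operatorname{span}\{D_z-D_{z'}:z,z'\in\mathcal Z\}$. The *concept projection* of $b$ with target $P$ is
$$\mathrm{rm}_P\,b=(I-\Pi)b+\Pi D_P .$$

Since $D=y+ts_t$, this is the operation that [Wan+23a] applies to scores, in the multi-valued form of [Wan+23b].

**Reading the Concept** We need to say which value an output expresses. Given a noised image from the reference, the probability that it has value $z$ is
$$\beta_z=\frac{P(z)\,p_{t,z}}{p_t[P]}=\frac{P(z)L_z}{L_P}.$$
The *label* of an output is a draw from these probabilities, evaluated at that output. It depends on the prompt only through the image. For $A\subseteq\mathcal Z$, write $\beta_A=\sum_{z\in A}\beta_z$.

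## 3 Exact Concept Control

Under separability, the intended density is the reference density times a factor describing the prompt's content. Our main result is that concept projection always produces a density of this form.

**Theorem 3.1.** *Let the anchors and the drift $b$ be arbitrary, and let $\mathbb S_P=\mathbb S[\mathrm{rm}_P\,b]$.*

*(a) For each $t>0$ there is a function $R_t\ge0$, the same for all $P$, such that under $\mathbb S_P$ the output $Y_t$ has density*
$$R_t(y)\,p_t[P](y).\tag{1}$$
*Its label has law exactly $P$.*

*(b) Suppose $b=D[\nu]$, and that $\nu$ and the anchors have positive $C^1$ densities whose scores grow at most linearly. Then $Y_0=\lim_{t\to0}Y_t$ exists almost surely, and (a) also holds at $t=0$.*

*(c) On each bounded time interval, the path likelihood ratio $d\mathbb S_P/d\mathbb S[D_P]$ does not depend on $P$. Conversely, any family of drifts $(b_P)$ whose samplers have this property equals $(\mathrm{rm}_P\,b')$ almost everywhere, for a single drift $b'$.*

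(Proofs not given in the text are in Appendix A.)

In words, the prompt enters only through $R_t$, and the requested proportions enter only through $p_t[P]$. Changing $P$ remixes the fixed densities $R_tp_{t,z}$. Wherever $R_t$ is positive and differentiable, the output's score is $\nabla\log R_t+\nabla\log p_t[P]$. This is the additive structure that [Wan+23a] derives from separability of the data. Here the edit itself creates it.

**Erasure** The next consequence refers only to the geometry of the anchors. Let $S_z$ be the support of $\mu_z$, and set
$$C_z=\{y:\operatorname{dist}(y,S_z)<\operatorname{dist}(y,S_{z'})\text{ for all }z'\ne z\text{ with }P(z')>0\}.$$

**Corollary 3.2.** *For every drift $b$ and every $z$,*
$$\mathbb S_P\big(Y_t\text{ has a limit point in }C_z\text{ as }t\to0\big)\le P(z).$$
*If there is almost surely a limit point in $\bigcup_zC_z$, equality holds for every $z$.*

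In particular, take $P(z)=0$. Whatever the prompt, the sampler almost surely does not end at an image closer to $S_z$ than to the permitted supports.

**Imperfect Models** Suppose we only have drifts $\hat D_z,\hat D_P$ approximating $D_z,D_P$. Let $\hat\Pi$ project onto the span of the differences $\hat D_z-\hat D_{z'}$, and sample with $\hat b=(I-\hat\Pi)b+\hat\Pi\hat D_P$. With expectations under $\mathbb S[\hat b]$, define
$$\epsilon^2=\mathbb E\!\int_0^\tau\!\sum_z\beta_z|\hat D_z-D_z|^2,\qquad \epsilon_P^2=\mathbb E\!\int_0^\tau\!|\hat D_P-D_P|^2,\qquad G^2=\mathbb E\!\int_0^\tau\!|b-D_P|^2 .$$

**Proposition 3.3.** *The label at time $\tau$ has law within $\epsilon G+2\epsilon_P$ of $P$ in total variation. If the anchors lie in the unit ball, $|b|\le1$ and $\tau\ge1$, then the Euler scheme with exact scores and step size $\alpha\le1$ has error at most $16\tau\sqrt{K\alpha}$.*

The constants do not depend on the dimension, and $\hat\Pi$ need not be close to $\Pi$.

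### 3.1 Examples

**An Entangled Prompt** Let $\Sigma=\operatorname{diag}(1,2)$, $\theta=(1,1)$, $e=(1,-1)$ and $H_t=(\Sigma+tI)^{-1}$. Take anchors $\mu_\pm=N(\pm\theta,\Sigma)$. Let the prompt be any mixture of $\nu_\pm=N(\lambda e\pm\theta,\Sigma)$, with $\lambda\neq0$.

Separability would make the noised density ratio of $\nu_\pm$ to $\mu_\pm$ independent of the sign. That requires $\theta^\top H_te=0$, which fails for every $t\ge0$.

The vector $\omega_t=(1+t,-2-t)$ is normal to $V=\operatorname{span}(H_t\theta)$, and $\omega_t^\top H_te=2$. So the projected score is
$$\nabla\log p_t[P]+2\lambda\,\omega_t/|\omega_t|^2.\tag{2}$$
For $P=\delta_\pm$ the dynamics are linear. The output is $N(\lambda\hat e\pm\theta,\Sigma)$, where
$$\hat e=\int_0^\infty\frac{2\,\Sigma H_t\omega_t}{|\omega_t|^2}\,dt=2\arctan(1/3)\,(1,-2).$$
Since $\theta^\top\Sigma^{-1}\hat e=0$, the ratio of this density to that of $\mu_\pm$ is independent of the sign, as (1) asserts.

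**Guidance** Algorithm 2 of [Wan+23a] projects first and applies classifier-free guidance second. The second step generally changes the component in $V$. If the order is swapped, the guided prompt is just another drift $b$, and Theorem 3.1(a) holds at every guidance scale.

## 4 Preserving the Remaining Content

Theorem 3.1 settles the sex of the generated person. We now ask whether the person is still a nurse.

**The Intended Score** Write the prompt's law as $\nu=\sum_z\tilde Q(z)\nu_z$, where $\nu_z$ is the prompt's content with concept value $z$. The intended output is $\nu[P]=\sum_zP(z)\nu_z$.

**Theorem 4.1.** *The following are equivalent.*

1. *$\mathrm{rm}_PD[\nu]=D[\nu[P]]$ for all $P$, all $\tau>0$ and all $u$.*
2. *For all $P$ and $t>0$, the projected sampler's output $Y_t$ has the noised law of $\nu[P]$.*
3. *The function $L[\nu_z](\tau,\cdot)/L_z(\tau,\cdot)$ does not depend on $z$, for all $\tau$ in some set with an accumulation point in $(0,\infty)$.*

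To compare with [Wan+23a], let $\mu_z$ and $\nu_z$ correspond to the concept distributions $Q_W\times\delta_z$ and $Q_W^*\times\delta_z$. Causal separability at a noise level gives noised densities of the form $p(y\mid z,w)=f_z(y)g_w(y)j(y)$. The ratio in condition 3 is then $\sum_wQ_W^*(w)g_w/\sum_wQ_W(w)g_w$, which is free of $z$.

Thus separability on any interval of noise levels gives their conclusion at all positive noise levels. Orthogonality need not be assumed, and the concept need not be binary.

**Leakage** Now drop separability. Let $g:\mathbb R^m\to[0,1]$ be the probability that an image has some other attribute, such as showing a nurse. Given a noised image from the prompt, this probability is $\gamma=L[g\nu]/L[\nu]$.

Draw both labels independently given the output. The chance that the concept lies in $A$ and the attribute is present is $\mathbb E[\beta_A\gamma]$. The intended product law assigns this event probability $P(A)\int g\,d\nu$.

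Let $\Phi$ be the standard normal distribution function, and $\Phi_\rho$ the bivariate one with correlation $\rho$.

**Theorem 4.2.** *Write $P(A)=\Phi(h)$ and $\int g\,d\nu=\Phi(k)$, with $h,k\in\mathbb R$. Let $v=\Pi(D_P-D[\nu])$ be the edit, and fix $\rho\in[0,1)$ and $a\ge0$. Suppose that, with probability at least $1-\delta$ under $\mathbb S[\mathrm{rm}_PD[\nu]]$,*
$$|\Pi\nabla\gamma|\le\rho|\nabla\gamma|\ \text{ at almost every time in }[0,\tau],\qquad\int_0^\tau|v|^2\le a^2.\tag{3}$$
*Then, at time $\tau$,*
$$\Phi_{-\rho}(h,k-\rho a)-\delta\ \le\ \mathbb E[\beta_A\gamma]\ \le\ \Phi_\rho(h,k+\rho a)+\delta.\tag{4}$$
*For all $h,k,\rho,a$, each bound is attained in the limit $\tau\to\infty$ by an example in $\mathbb R^2$ with $\delta=0$.*

The derivative of $\Phi_\rho$ in $\rho$ is the bivariate normal density, which is at most $1/(2\pi\sqrt{1-\rho^2})$. So (4) implies
$$\Big|\mathbb E[\beta_A\gamma]-P(A)\!\int\! g\,d\nu\Big|\le\frac{\arcsin\rho}{2\pi}+\frac{\rho a}{\sqrt{2\pi}}+\delta .$$
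If $\Pi\nabla\gamma=0$, take $\rho=0$ and let $a\to\infty$. The labels then have exactly the intended product law.

**Several Concepts** With anchors for the other concepts, linear independence can replace orthogonality. Index $n$ concepts by $i$.

**Corollary 4.3.** *Suppose there is $c_0>0$ such that $|\sum_iv_i|^2\ge c_0\sum_i|v_i|^2$ for all $(\tau,u)$ and all $v_i\in V_i(\tau,u)$. Given a drift $b$ and targets $P_i$, let $v$ be the least-norm solution of*
$$\Pi_i(b+v-D^i_{P_i})=0,\qquad i=1,\dots,n.$$
*Under $\mathbb S[b+v]$, the $i$th label has law exactly $P_i$ for every $i$. If $P_i=\delta_{z_i}$, then almost surely $S^i_{z_i}$ is a nearest support of concept $i$ to every limit point of the output.*

*Proof.* The map $v\mapsto(\Pi_iv)_i$ has adjoint $(v_i)\mapsto\sum_iv_i$, which is bounded below. So the map is onto $\bigoplus_iV_i$, with a pseudoinverse of norm at most $c_0^{-1/2}$. Hence $b+v$ is a drift. It is fixed by each of the $n$ concept projections, so Theorem 3.1 and Corollary 3.2 apply to each concept. ∎

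Drawing $(z_1,\dots,z_n)$ first therefore gives any desired joint law of the nearest-support labels, provided the output converges and has no ties.

## 5 Related Work

The procedure and the problem come from Wang et al. [Wan+23a]. Their later version [Wan+23b] treats multi-valued concepts, still under causal separability. Bradley et al. [Bra+25] prove that score composition is correct for conditionals that factorize in orthogonal coordinates. Alesiani et al. [Ale+26] obtain exact logical composition from conditional independence and mutual exclusivity. Mitra et al. [Mit+26] bound the error of approximately factored scores, and Soiffer et al. [Soi+26] study how composition fails. We know of no earlier guarantee for concept projection that holds for arbitrary prompts.

The closest methods are martingale analyses of guidance. Li and Jiao [LJ25] and Azangulov et al. [Aza+25] use the martingale property of a reciprocal class posterior to show that guidance improves class alignment for general data. The latter also use a maximal inequality and prove support recovery. Their perturbations lie along the classifier gradient, and their alignment guarantees are inequalities. We allow arbitrary motion orthogonal to $V$ and obtain an identity for the output law.

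Skreta et al. [Skr+25a] track densities along arbitrary drifts by Itô's formula, and choose a drift that keeps them equal. Lemma A.2 is a form of the identity underlying these three papers. The inner product of score differences in the proof of Theorem 4.1 is of the kind that appears in Feynman–Kac correctors [Skr+25b].

The proof of Theorem 4.2 adapts the approaches of Mossel and Neeman [MN15] and Eldan [Eld15] to Borell's noise stability inequality. Vrins and Jeanblanc [VJ16] also compute the drift of a Gaussian copula of two martingales. Our shift by the remaining energy follows an idea from adaptive composition in Gaussian differential privacy [ST22].

Finally, Gonen and Goldberg [GG19] showed that projecting word embeddings can hide a bias without removing it. Wang et al. leave open whether this criticism applies to their method. For the proportions of the target concept, with exact scores and the reverse SDE, Theorem 3.1 shows that it does not.

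## 6 Discussion

Concept projection has two jobs: to set one concept and to leave the others alone. The first needs no structural relation between the prompt and the anchors. Separability and orthogonality matter only for the second.

There are limits to these results. The concept is defined by the anchors, so poor anchors give exact control of the wrong thing. Theorem 3.1 alone does not ensure that outputs are realistic or faithful to the prompt. Proposition 3.3 measures score error along the edited trajectory, which may differ from the training distribution. Last, the choice of sampler is essential: Appendix B shows that the probability flow ODE can lose all control of the concept. Finding an edit with the same guarantee for deterministic samplers remains open.

## A Proofs

We use Girsanov's theorem under Beneš's condition [KS91, Corollary 3.5.16 and §5.3]. For any drift $b$, the process
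$$\mathcal E_\tau(b)=\exp\Big(\int_0^\tau b\cdot dU-\frac12\int_0^\tau|b|^2\Big)$$
is a martingale under Wiener measure $\mathbb W$. The equation in Definition 2.1 has a solution, unique in law, with density $\mathcal E_\tau(b)$ relative to $\mathbb W$ on $[0,\tau]$. By Gronwall's inequality, $\max_{r\le\tau}|U_r|$ has all moments.

The projection $\Pi$ is Borel, because it equals $\lim_{\varepsilon\downarrow0}N(N+\varepsilon I)^{-1}$ with $N=\sum_{z,z'}(D_z-D_{z'})(D_z-D_{z'})^\top$. With the next lemma, this shows that $\mathrm{rm}_P\,b$ is a drift.

**Lemma A.1.** *For a sub-Gaussian law $\mu$, $D[\mu]$ is a drift and $\mathcal E_\tau(D[\mu])=L[\mu](\tau,U_\tau)$.*

*Proof.* Let $f(y)=u\cdot y-\tau|y|^2/2$ and $\pi\propto e^f\mu$, so that $D[\mu]=\mathbb E_\pi Y$. By Jensen's inequality,
$$\mathrm{KL}(\pi\|\mu)\le\mathbb E_\pi f-\mathbb E_\mu f\le|u|\,\mathbb E_\pi|Y|+C(|u|+\tau).$$
The entropy inequality gives $c\,(\mathbb E_\pi|Y|)^2\le\mathrm{KL}(\pi\|\mu)+\log\mathbb E_\mu e^{c|Y|^2}$. Solving the resulting quadratic inequality gives $\mathbb E_\pi|Y|\le C'(1+|u|)$ for bounded $\tau$.

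Differentiating under the integral gives $(\partial_\tau+\frac12\Delta)L[\mu]=0$. So under $\mathbb W$ we have $dL[\mu]=L[\mu]\,D[\mu]\cdot dU$, with $L[\mu](0,0)=1$. ∎

**Lemma A.2.** *A ratio $f=L[\mu']/L[\mu]$ satisfies*
$$\partial_\tau f+\tfrac12\Delta f+\nabla f\cdot D[\mu]=0.\tag{5}$$
*Hence, under $\mathbb S[b]$, we have $df=\nabla f\cdot\big(dB+(b-D[\mu])\,d\tau\big)$.*

*Proof.* Apply $\partial_\tau+\frac12\Delta$ to $L[\mu']=fL[\mu]$ and divide by $L[\mu]$. Then use Itô's formula. ∎

Direct differentiation also gives
$$D_P=\sum_z\beta_zD_z,\qquad\nabla\beta_A=\sum_z(\mathbf 1_A(z)-\beta_A)\beta_zD_z\in V.\tag{6}$$
The inclusion holds because the coefficients sum to zero. By the first identity, $D_\circ:=(I-\Pi)D_P$ is the same for all $P$.

### A.1 Proof of Theorem 3.1

**Part I: The path density.** Put $c=(I-\Pi)b-D_\circ$. This drift does not depend on $P$, and
$$\mathrm{rm}_P\,b=D_P+c,\qquad\Pi c=0,\qquad c\cdot D_P=c\cdot D_\circ .$$
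Expanding the exponential and using Lemma A.1,
$$\mathcal E_\tau(\mathrm{rm}_P\,b)=L_P(\tau,U_\tau)\,M_\tau,\qquad M_\tau=\mathcal E_\tau(c)\exp\Big(-\int_0^\tau c\cdot D_\circ\Big).\tag{7}$$
The factor $M_\tau$ does not depend on $P$. This proves the first claim of (c).

**Part II: Positive noise.** Let $\tau=1/t$ and $R_t(y)=\mathbb E_{\mathbb W}[M_\tau\mid Y_t=y]$. Under $\mathbb W$, $Y_t\sim N(0,tI)$, and $L_P$ times this Gaussian density is $p_t[P]$. So (7) gives (1).

Taking $P=\delta_z$ in (1) shows that $\int R_tp_{t,z}=1$ for every $z$. For general $P$, the label therefore equals $z$ with probability
$$\int\frac{P(z)p_{t,z}}{p_t[P]}\,R_t\,p_t[P]=P(z).$$

**Part III: Zero noise.** Let $p$ be one of the densities in (b), and let $Y\sim p$. Its noised score is $s_t(y)=\mathbb E_\pi\nabla\log p(Y)$, where $\pi$ reweights $p$ by $e^{-|Y-y|^2/2t}$. This weight decreases in $|Y-y|$, so Chebyshev's association inequality gives $\mathbb E_\pi|Y-y|\le\mathbb E_p|Y-y|$. Thus $|s_t(y)|\le C(1+|y|)$ uniformly in $t$. The same bound holds for the projected score.

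As $t$ decreases from $1$ to $0$, $Y_t$ solves an SDE with unit noise whose drift is the projected score. Apply Girsanov's theorem on this finite interval, conditionally on $Y_1$. It shows that $Y_0$ exists and has a density.

Let $\bar P$ be uniform. By (7), on $[0,1/t]$,
$$\frac{d\mathbb S_P}{d\mathbb S_{\bar P}}=\frac{p_t[P](Y_t)}{p_t[\bar P](Y_t)}\le K.$$
Gaussian smoothings of a continuous density converge locally uniformly. So this bounded martingale converges to $p_0[P](Y_0)/p_0[\bar P](Y_0)$, which is therefore the likelihood ratio of the whole path. Let $R_0$ be the density of $Y_0$ under $\mathbb S_{\bar P}$, divided by $p_0[\bar P]$. Then (1) holds at $t=0$, and the label computation is unchanged.

**Part IV: The converse.** Put $c_P=b_P-D_P$. The log likelihood ratio is
$$\int c_P\cdot dU-\int\big(c_P\cdot D_P+\tfrac12|c_P|^2\big).$$
Suppose it does not depend on $P$. Comparing martingale parts under $\mathbb W$ gives $c_P=c_{\bar P}$ almost everywhere. Comparing finite-variation parts for the targets $\delta_z$ then gives $c_{\bar P}\cdot(D_z-D_{z'})=0$ for all $z,z'$. So $\Pi c_{\bar P}=0$, and $\mathrm{rm}_P\,b_{\bar P}=D_P+c_{\bar P}=b_P$. ∎

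### A.2 Proof of Corollary 3.2

We may assume $P(z)<1$. By (7), $L_z/L_P$ is the density process of $\mathbb S_{\delta_z}$ relative to $\mathbb S_P$. It is a nonnegative martingale of mean one, so Ville's inequality gives
$$\mathbb S_P\big(\sup_\tau L_z/L_P\ge x\big)\le1/x\qquad(x>0).$$

Suppose $t_j\to0$ and $Y_{t_j}\to y\in C_z$. Choose $r_0<r_1<r_2$ strictly between $\operatorname{dist}(y,S_z)$ and the least competing distance. The ball of radius $r_0$ about $y$ has $\mu_z$-mass $m_0>0$. For large $j$ and every competitor $z'$,
$$\frac{p_{t_j,z}(Y_{t_j})}{p_{t_j,z'}(Y_{t_j})}\ge m_0\,e^{(r_2^2-r_1^2)/2t_j}\to\infty .$$
Hence $\sup_\tau L_z/L_P\ge1/P(z)$, where $1/0=\infty$. This proves the inequality.

If the events for the different $z$ cover the sample space up to a null set, their probabilities sum to at least one. Every inequality must then be an equality. ∎

### A.3 Proof of Proposition 3.3

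Fix $A$. By Lemma A.2, $\beta_A$ starts at $P(A)$ and has drift
$$f=(I-\hat\Pi)\nabla\beta_A\cdot(b-D_P)+\nabla\beta_A\cdot\hat\Pi(\hat D_P-D_P).$$
Replacing $D_z$ by $\hat D_z$ in the formula (6) for $\nabla\beta_A$ gives a vector in the range of $\hat\Pi$. Since $\sum_z(\mathbf 1_A(z)-\beta_A)^2\beta_z\le\frac14$, Cauchy–Schwarz yields
$$|(I-\hat\Pi)\nabla\beta_A|^2\le\tfrac14\sum_z\beta_z|\hat D_z-D_z|^2 .$$

Let $J=\mathbb E\int_0^\tau|f|$, which is finite. Itô's formula for $\beta_A(1-\beta_A)$ gives
$$\mathbb E\int_0^\tau|\nabla\beta_A|^2\le\tfrac14+J\le(\tfrac12+J)^2.$$
Therefore $J\le\frac12\epsilon G+\epsilon_P(\frac12+J)$. If $\epsilon_P\le\frac12$, then $|\mathbb E\beta_A-P(A)|\le J\le\epsilon G+\epsilon_P$. If $\epsilon_P>\frac12$, the claimed bound exceeds one.

The Euler scheme is the case where $b$, $\hat D_z$ and $\hat D_P$ are frozen at the last grid point. Let $D$ be $D_z$ or $D_P$. The equation for $L$ gives $\partial_\tau D+\frac12\Delta D+(\nabla D)D=0$, so
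$$dD=\nabla D\,\big(dB+(\hat b-D)\,d\tau\big).$$
Here $\nabla D$ is a posterior covariance with trace at most one, and $|\hat b-D|\le3$. Within one step, $D$ thus moves by at most $\sqrt\alpha+3\alpha\le4\sqrt\alpha$ in $L^2$. This gives $\epsilon\le4\sqrt{K\tau\alpha}$, $\epsilon_P\le4\sqrt{\tau\alpha}$ and $G\le2\sqrt\tau$. Substituting finishes the proof. ∎

### A.4 Proof of Theorem 4.1

Lemma A.1 gives 1⇒2. For 2⇒3, take $P=\delta_z$ in (1). Each ratio $L[\nu_z]/L_z$ then equals $R_t$ almost everywhere, so the ratios agree everywhere by continuity.

Now assume 3. For fixed $u$, the function $L[\nu_z]L_{z'}-L[\nu_{z'}]L_z$ is holomorphic on $\operatorname{Re}\tau>0$. Its zeros accumulate, so it vanishes. Thus $L[\nu_z]=RL_z$ for all $\tau>0$, with a single smooth $R>0$. Then $D[\nu[Q]]=\nabla\log R+D_Q$ for every $Q$. Since $D_{\tilde Q}-D_P\in V$,
$$\mathrm{rm}_PD[\nu]=D[\nu[P]]-\Pi\nabla\log R.\tag{8}$$
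The orthogonality hypothesis of [Wan+23a] serves to remove the last term. But $R$ satisfies (5) with $D[\mu]=D_z$ for every $z$. Subtracting two of these equations gives $\nabla R\cdot(D_z-D_{z'})=0$, so the term already vanishes. ∎

### A.5 Proof of Theorem 4.2

**Part I: Dynamics.** The sampler's drift is $D[\nu]+v$, and it differs from $D_P$ by a vector orthogonal to $V$. By Lemma A.2 and (6),
$$d\beta_A=\nabla\beta_A\cdot dB,\qquad d\gamma=\nabla\gamma\cdot(dB+v\,ds).$$
Let $\xi=\nabla(\Phi^{-1}\circ\beta_A)$ and $\zeta=\nabla(\Phi^{-1}\circ\gamma)$. Both $\xi$ and $v$ lie in $V$. So the angle condition in (3) gives
$$\xi\cdot\zeta\le\rho|\xi||\zeta|,\qquad v\cdot\zeta\le\rho|v||\zeta|.\tag{9}$$

Let $\sigma$ be the infimum of the times $s$ at which either $\int_0^s|v|^2>a^2$, or the angle condition has failed on a subset of $[0,s]$ of positive measure. Cap $\sigma$ at $\tau$. It is a stopping time of the right-continuous filtration, and $\Pr(\sigma<\tau)\le\delta$.

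Fix $\varepsilon>0$. For $s\le\sigma$, set
$$r=\Big(a^2+\varepsilon-\int_0^s|v|^2\Big)^{1/2},\qquad X=\Phi^{-1}(\beta_A),\qquad X'=\Phi^{-1}(\gamma)+\rho r.$$
Itô's formula gives
$$dX=\xi\cdot dB+\tfrac12X|\xi|^2ds,\qquad dX'=\zeta\cdot dB+\big(\tfrac12X'|\zeta|^2+\psi\big)ds,$$
where
$$\psi=v\cdot\zeta-\tfrac\rho2\big(r|\zeta|^2+|v|^2/r\big).$$
By (9) and the inequality of arithmetic and geometric means, $\psi\le0$.

**Part II: A supermartingale.** Let $F=\Phi_\rho$, and let $\phi_\rho$ be its density. With $\phi=\Phi'$, we have $F_1(x,x')=\phi(x)\Phi\big((x'-\rho x)/\sqrt{1-\rho^2}\big)$. Differentiating, and using symmetry,
$$F_{12}=\phi_\rho,\qquad F_{11}=-xF_1-\rho\phi_\rho,\qquad F_{22}=-x'F_2-\rho\phi_\rho .$$
So the drift of $F(X,X')$ is
$$\phi_\rho\,\Big(\xi\cdot\zeta-\tfrac\rho2\big(|\xi|^2+|\zeta|^2\big)\Big)+F_2\,\psi\le0 .$$
Since $F$ is bounded, the stopped process is a supermartingale. Also $\Phi_\rho\ge\Phi_0$, so $F(X,X')\ge\beta_A\gamma$. Hence
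$$\mathbb E[\beta_A\gamma]\le\mathbb EF(X_\sigma,X'_\sigma)+\delta\le\Phi_\rho\big(h,k+\rho\sqrt{a^2+\varepsilon}\big)+\delta.$$
Letting $\varepsilon\to0$ proves the upper bound.

For the lower bound, apply the upper bound to $1-g$. Then use $\mathbb E\beta_A=\Phi(h)$ and $\Phi(h)-\Phi_\rho(h,-k+\rho a)=\Phi_{-\rho}(h,k-\rho a)$.

**Part III: Sharpness.** Let the two anchors be $N(0,I_2)$ conditioned on $\{y_1\le h\}$ and on its complement. Let $A$ consist of the first value, with $P(A)=\Phi(h)$. Then $\mu[P]=N(0,I_2)$. Take
$$\nu=N(ae_1,I_2),\qquad\omega=(\rho,\sqrt{1-\rho^2}),\qquad g(y)=\mathbf 1\{\omega\cdot y\le k+\rho a\},$$
so that $\int g\,d\nu=\Phi(k)$. Gaussian conditioning gives
$$\beta_A=\Phi\Big(\sqrt{1+\tau}\,\big(h-\tfrac{u_1}{1+\tau}\big)\Big),\qquad\gamma=\Phi\Big(\sqrt{1+\tau}\,\big(k+\rho a-\tfrac{\omega\cdot u+\rho a}{1+\tau}\big)\Big).$$
Thus $V=\operatorname{span}(e_1)$, $\nabla\gamma$ is parallel to $\omega$, and $v=-ae_1/(1+\tau)$. So (3) holds on every path.

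The projected drift equals $D_P$, so $Y_t\to Y_0\sim N(0,I_2)$. By bounded convergence,
$$\mathbb E[\beta_A\gamma]\to\Pr\big(e_1\cdot Y_0\le h,\ \omega\cdot Y_0\le k+\rho a\big)=\Phi_\rho(h,k+\rho a).$$
For the lower bound, use this construction with $-k$ in place of $k$, and replace $g$ by $1-g$. ∎

## B Necessity of Assumptions

**The Reverse SDE** For $\eta\ge0$, let $\kappa=(1+\eta^2)/2$. Consider the sampler
$$dY=\kappa\,s_t(Y)\,|dt|+\eta\,dB,$$
run from a finite level $T>0$ down to $0$. Every member of this family is exact for an unedited score and the correct initial law. The case $\eta=0$ is the probability flow ODE, and $\eta=1$ is the reverse SDE.

**Proposition B.1.** *In the Gaussian example of Section 3.1, let $P$ be uniform and start from $p_T[P]$. For every $\eta\ne1$, the projected sampler's label converges in law to a point mass as $\lambda\to\infty$.*

*Proof.* We have $\nabla\log p_t[P](y)=-H_ty+\tanh(\theta^\top H_ty)H_t\theta$. Variation of constants with the score (2) gives
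$$Y_0=2\lambda\kappa\int_0^T\frac{(\Sigma H_t)^\kappa\omega_t}{|\omega_t|^2}\,dt+\Xi_\lambda .$$
The remainder $\Xi_\lambda$ collects the initial condition, the noise and the bounded $\tanh$ term. It is tight uniformly in $\lambda$. The coefficient of $\lambda$ in $\theta^\top\Sigma^{-1}Y_0$ is
$$2\kappa\int_0^T\frac{(1+t)^{1-\kappa}-(1+t/2)^{1-\kappa}}{|\omega_t|^2}\,dt .$$
For $\kappa\ne1$, the integrand has a constant strict sign on $(0,T]$. So $\beta_+=\frac12\big(1+\tanh(\theta^\top\Sigma^{-1}Y_0)\big)$ tends in probability to $0$ or to $1$. ∎

**More Than One Noise Level** Theorem 4.1 obtains orthogonality by comparing noise levels, and a single level does not suffice. In the Gaussian example, replace $e$ by $(1,-2)$. At $t=0$, the coordinates $\theta^\top\Sigma^{-1}Y$ and $e^\top\Sigma^{-1}Y$ are independent under each of $\mu_\pm,\nu_\pm$. The law of the first depends only on the sign, and the law of the second only on the shift. So separability holds.

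Yet the prompt contributes $\lambda\Sigma^{-1}e=\lambda(1,-1)$ to the score, and this is not orthogonal to the concept direction $(1,\frac12)$. The error term in (8), computed with the clean scores, is therefore nonzero. So the orthogonality hypothesis cannot be dropped from the single-level Theorem 4.4 of [Wan+23a], although it is redundant in the continuous-time version.
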